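# A Short Proof of the Recovery Guarantee for Locally Adapting Matching Pursuit

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Locally adapting matching pursuit (LAMP) reconstructs a clustered sparse signal by choosing a seed greedily and growing a group around it while the residue drops by more than a threshold. Its guarantee, due to Dutta and De, asserts exact recovery of every K-sparse vector under the restricted isometry property of order K+1 with constant δ < 1/(3√K). Their argument imports a chain of lemmas on Orthogonal Matching Pursuit (OMP) and an identity for Orthogonal Least Squares (OLS), and one of its steps is an approximation. In this manuscript the guarantee is derived, without these tools, from one inequality obtained by splitting a sum of squares. The original thresholds are retained. The same proof works for δ < 1/√(K+1), which is best possible, and reduces the known argument for this constant to one application of the Cauchy–Schwarz inequality.**

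## I. Introduction

In ultra-wide band radar imaging, the echo of an extended target occupies a few runs of consecutive time samples, whose positions and lengths are unknown. Compressive sensing allows such an echo to be acquired with few measurements. Among the greedy methods for reconstructing it, OMP searches all the columns of the sensing matrix for each new sample, while block methods require the blocks to be fixed in advance.

Dutta and De [1] introduced LAMP to avoid both drawbacks. A full search is made only to find the seed of a group, after which the neighbouring samples are tested one at a time. A recovery proof must therefore show that every seed is correct and that every incorrect neighbour fails the test. In [1] these two tasks are referred to the theories of OMP and OLS.

In this manuscript we settle both with one estimate. It says that the correlation of the residue with a wrong column, and the errors in its correlations with the missing correct columns, obey a *joint* bound. The proof uses only the definition of restricted isometry and elementary linear algebra.

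Section II fixes the model, and Section III reviews the earlier proofs. Section IV states the algorithm, proves the guarantee and compares the proof with its predecessors. Section V contains closing remarks.

## II. Sparse Problem Preliminaries

The measurements are

$$\mathbf y=\mathbf A\mathbf x, \tag{1}$$

where

(i) $\mathbf x\in\mathbb R^N$ is the unknown signal, whose support $S$ has at most $K$ elements, with $K\ge 1$;

(ii) $\mathbf A$ is a real $M\times N$ matrix, whose columns $\mathbf A_j$ need not be normalised.

We write $\|\cdot\|$ for the Euclidean norm. For an index set $U$, the vector $\mathbf z|_U$ agrees with $\mathbf z$ on $U$ and is zero elsewhere, and $\mathbf A|_U$ is the sub-matrix of columns indexed by $U$.

The matrix $\mathbf A$ has the *Restricted Isometry Property* (RIP) [2] of order $K+1$ with constant $\delta\in(0,1)$ if

$$(1-\delta)\|\mathbf z\|^2\le\|\mathbf A\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2 \tag{2}$$

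whenever $\mathbf z$ has at most $K+1$ non-zero entries. For $|U|\le K+1$, this says that the symmetric matrix $(\mathbf A|_U)^{\mathsf T}\mathbf A|_U-\mathbf I$ has all its eigenvalues in $[-\delta,\delta]$. Hence (2) has the well-known form (see, for example, [3])

$$\big\|(\mathbf A^{\mathsf T}\mathbf A\mathbf z)|_U-\mathbf z\big\|\le\delta\|\mathbf z\|\qquad\text{for all }\mathbf z\text{ supported on }U. \tag{3}$$

## III. Existing Recovery Guarantees

Let $T$ be the set of indices selected so far, and let $\mathbf P_T^\perp$ project orthogonally onto the complement of the column span of $\mathbf A|_T$. The residue, its correlations with the columns, and the drop in the residue offered by an index $j$ are

$$\mathbf r=\mathbf P_T^\perp\mathbf y,\qquad \mathbf h=\mathbf A^{\mathsf T}\mathbf r,\qquad \Delta_j=\|\mathbf r\|^2-\|\mathbf P^\perp_{T\cup\{j\}}\mathbf y\|^2. \tag{4}$$

These symbols always refer to the current $T$. Since $\mathbf r$ is orthogonal to the selected columns, $\mathbf h$ vanishes on $T$. The results recalled in the rest of this section serve only for comparison.

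### A. Orthogonal Matching Pursuit (OMP)

OMP selects an index maximising $|\mathbf h(j)|$. Davenport and Wakin [4] proved that it succeeds when $\delta<1/(3\sqrt K)$. They show in turn that $\mathbf A$ nearly preserves inner products of sparse vectors, that $\mathbf P_T^\perp\mathbf A$ has a form of the RIP, and that $\mathbf h$ is close to $\mathbf x|_{T^c}$ in each coordinate.

Mo and Shen [5] and Wang and Shim [6] relaxed the condition to $\delta<1/(\sqrt K+1)$. Chang and Wu [7] improved it further for normalised columns. Mo [8] reached the sharp condition $\delta<1/\sqrt{K+1}$. His proof expands, for a unit vector $\mathbf x$ and a coordinate vector $\mathbf e_j$, the difference

$$\|\mathbf A(\mathbf x+t\mathbf e_j)\|^2-\|\mathbf A(t^2\mathbf x-t\mathbf e_j)\|^2,\qquad t=\pm\frac{\sqrt{K+1}-1}{\sqrt K}. \tag{5}$$

Wen *et al.* [9] developed this into a quantitative estimate valid at every iteration.

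### B. Orthogonal Least Squares (OLS)

OLS selects an index maximising $\Delta_j$. Its analysis starts from the identity

$$\Delta_j=\frac{\mathbf h(j)^2}{\|\mathbf P_T^\perp\mathbf A_j\|^2},\qquad j\notin T, \tag{6}$$

and needs a separate lemma to control the denominator; see [10].

### C. The Original Argument for LAMP

In [1, Section IV-B], the seeds are handled by the lemmas of [4], and the neighbours by those lemmas together with (6). The denominator in (6) is approximated by 1 [1, Eq. (21)]. For normalised columns it is at most 1, so the approximation can underestimate $\Delta_j$, whereas rejecting a wrong neighbour requires an upper bound. A sufficient condition for accepting a correct neighbour is also stated there without proof. Both points are covered below.

## IV. LAMP: The Proposed Proof

### A. Implementation

The algorithm of [1] is as follows. The quantities in (4) are recomputed after every insertion, and ties are broken arbitrarily.

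```
INPUT: A, y, K            STARTING CONDITION: T = ∅

while |T| < K and r ≠ 0
    s = an index maximising |h(s)|;  insert s in T     // seed
    for j = s-1, s-2, ..., 1                           // upward search
        if Δ_j > ε, insert j in T;  else end this search
    for j = s+1, s+2, ..., N                           // downward search
        if Δ_j > ε, insert j in T;  else end this search

OUTPUT: T and the least squares solution supported on T
```

We have added the test $\mathbf r\ne\mathbf 0$ to cover signals with fewer than $K$ non-zero entries. Under the hypotheses below it has no effect when $|S|=K$.

### B. Recovery Guarantee for LAMP

***Theorem.*** *Let $\mathbf A$ satisfy the RIP of order $K+1$ with $\delta<1/\sqrt{K+1}$. Suppose that every test of a neighbour uses a threshold*

$$\varepsilon=\Big(\frac{\delta\rho}{1-\delta}\Big)^2\qquad\text{with}\quad\rho\ge\big\|\mathbf x|_{T^c}\big\|, \tag{7}$$

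*where $\rho$ may change from test to test. Then:*

*(i) LAMP stops after $|S|$ insertions and returns $S$ and $\mathbf x$;*

*(ii) a tested neighbour $j$ is accepted whenever $\big|\mathbf x|_{T^c}(j)\big|>2\delta\rho/(1-\delta)$.*

Since $3\sqrt K>\sqrt{K+1}$, this contains the guarantee of [1]. The two thresholds proposed there correspond to $\rho=\|\mathbf x|_{T^c}\|$ and $\rho=\|\mathbf x\|$. The acceptance condition stated there is (ii) for the first of them.

For $T\subseteq S$, let $R=S\setminus T$ be the set of indices still missing, and let $\mathbf u=\mathbf x|_R=\mathbf x|_{T^c}$.

***Lemma.*** *If $T\subseteq S$, then for every $j\notin R$,*

$$\mathbf h(j)^2+\big\|\mathbf h|_R-\mathbf u\big\|^2\le\delta^2\|\mathbf u\|^2. \tag{8}$$

*Proof.* The residue differs from $\mathbf A\mathbf x$ by a combination of selected columns, so $\mathbf r=\mathbf A(\mathbf u+\mathbf v)$ with $\mathbf v$ supported on $T$. Apply (3) to $\mathbf z=\mathbf u+\mathbf v$ and $U=S\cup\{j\}$. Square it, and split the left side over $T$, $R$ and $U\setminus S$. As $\mathbf h$ vanishes on $T$, this gives

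$$\|\mathbf v\|^2+\big\|\mathbf h|_R-\mathbf u\big\|^2+\mathbf h(j)^2\le\delta^2\|\mathbf u\|^2+\delta^2\|\mathbf v\|^2 .$$

(If $j\in T$, then $U\setminus S$ is empty and $\mathbf h(j)=0$.) Since $\delta<1$, the terms in $\mathbf v$ may be dropped. ∎

*Proof of the Theorem.* Initially $T=\emptyset\subseteq S$. We assume $T\subseteq S$ and show that the next index to be inserted lies in $R$.

**Case 1: The index is chosen as a seed**

Here $\mathbf r\neq\mathbf 0$, so $T\ne S$ and $\mathbf u\ne\mathbf 0$. The seed $j$ maximises $|\mathbf h(j)|$, so $\|\mathbf h|_R\|\le\sqrt K\,|\mathbf h(j)|$. If $j\notin R$, the triangle inequality, the Cauchy–Schwarz inequality and (8) give

$$\begin{aligned}\|\mathbf u\|&\le\sqrt K\,|\mathbf h(j)|+\big\|\mathbf h|_R-\mathbf u\big\|\\ &\le\sqrt{K+1}\,\Big(\mathbf h(j)^2+\big\|\mathbf h|_R-\mathbf u\big\|^2\Big)^{1/2}\le\sqrt{K+1}\,\delta\|\mathbf u\|<\|\mathbf u\|,\end{aligned} \tag{9}$$

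which is impossible. Hence $j\in R$.

**Case 2: The index is tested as a neighbour**

The residue after inserting $j$ is the shortest vector $\mathbf r-\mathbf A\mathbf w$ with $\mathbf w$ supported on $T\cup\{j\}$. For such $\mathbf w$ we have $\langle\mathbf r,\mathbf A\mathbf w\rangle=\mathbf h(j)\mathbf w(j)$, and (2) gives $\|\mathbf A\mathbf w\|^2\ge(1-\delta)\mathbf w(j)^2$. Expanding the square,

$$\Delta_j=\max_{\mathbf w}\big\{2\mathbf h(j)\mathbf w(j)-\|\mathbf A\mathbf w\|^2\big\}\le\max_{t\in\mathbb R}\big\{2\mathbf h(j)t-(1-\delta)t^2\big\}=\frac{\mathbf h(j)^2}{1-\delta}. \tag{10}$$

If $j\notin R$, then (8) gives $\Delta_j\le\delta^2\rho^2/(1-\delta)\le\varepsilon$, and $j$ is rejected.

By induction, every insertion adds a new element of $S$, and each pass of the outer loop makes at least one insertion. While $T\ne S$ the loop continues, because $|T|<K$ and $\mathbf r=\mathbf A(\mathbf u+\mathbf v)\ne\mathbf 0$ by (2). Once $T=S$, the residue is zero and the loop ends. The columns of $\mathbf A|_S$ are independent by (2), so least squares returns $\mathbf x$. This proves (i).

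Now let $j$ be as in (ii), so that $j\in R$. The Lemma, applied at the current seed (which is now in $T$), gives $|\mathbf h(j)-\mathbf u(j)|\le\|\mathbf h|_R-\mathbf u\|\le\delta\rho$. Therefore

$$|\mathbf h(j)|>\frac{2\delta\rho}{1-\delta}-\delta\rho=(1+\delta)\sqrt\varepsilon .$$

Take $\mathbf w=\mathbf h(j)\mathbf e_j/(1+\delta)$ in the first maximum of (10). Since $\|\mathbf A_j\|^2\le1+\delta$, we obtain $\Delta_j\ge\mathbf h(j)^2/(1+\delta)>\varepsilon$, and $j$ is accepted. ∎

### C. Comparison with Existing Proofs

The shortest complete proof that we can assemble from earlier work has four ingredients:

1. a lemma on the selection of seeds, from [5] or, for the sharp constant, from [8];
2. the near preservation of inner products [4, Lemma 3.1];
3. the RIP of the projected matrix $\mathbf P_T^\perp\mathbf A$, in the refined form quoted in [9, Lemma 4];
4. the identity (6).

Each of these needs its own proof. Section IV-B uses none of them, and all of its work is contained in (8)–(10).

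For the seeds alone, the argument of [5] is also brief. However, it gives a weaker constant, and it bounds wrong correlations by $\delta\|\mathbf u+\mathbf v\|$, whereas the threshold (7) is expressed through $\|\mathbf u\|$. The cancellation of $\mathbf v$ in the Lemma is what lets one estimate serve both cases.

The sharp constant comes from keeping the two terms of (8) together. Bounding each separately in (9) would give exactly the older condition $\delta<1/(\sqrt K+1)$. Bounding them jointly removes the need for the auxiliary vectors and the tuned parameter in (5).

The same step also yields the central estimate of [9, Lemma 1], whose proof there occupies an appendix. Let $k=|R|\ge1$, $m=\max_{i\in R}|\mathbf h(i)|$ and $j\notin S$. Adding and subtracting $\sqrt k\,|\mathbf h(j)|$ and arguing as in (9), we find

$$\|\mathbf u\|\le\sqrt k\,m+\big\|\mathbf h|_R-\mathbf u\big\|\le\sqrt k\,\big(m-|\mathbf h(j)|\big)+\sqrt{k+1}\,\delta\|\mathbf u\| .$$

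Thus $m-|\mathbf h(j)|\ge(1-\sqrt{k+1}\,\delta)\|\mathbf u\|/\sqrt k$.

Several ideas in our proof are inherited. The division into two cases is that of [1]. Writing the residue as the image of a vector supported on $S$ is the device of [5], [6]. Comparing $\mathbf h$ with $\mathbf u$ goes back to [4], whose analysis of regularised OMP applies (3) to the projected matrix, treating correct and wrong indices separately. Indeed, (8) could also be deduced from (3) and ingredient 3. Bounding a greedy gain by maximising a quadratic, as in (10), is standard; see, for example, [11]. Our contribution is the direct derivation of the joint bound (8), its use in (9), and the observation that it suffices for the whole guarantee.

### D. A Note on the Threshold and the Constant

Both thresholds of [1] involve the unknown signal. The freedom in (7) removes this dependence. By (2),

$$\|\mathbf r\|^2\ge(1-\delta)\|\mathbf u+\mathbf v\|^2\ge(1-\delta)\|\mathbf u\|^2,$$

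so $\rho=\|\mathbf r\|/\sqrt{1-\delta}$ is admissible. This choice requires only $\delta$ and the current residue.

The condition on $\delta$ cannot be weakened. For every $K$, Mo [8, proof of Theorem III.2] constructs a $(K+1)\times(K+1)$ matrix with $\delta=1/\sqrt{K+1}$ for which all entries of $\mathbf A^{\mathsf T}\mathbf A\mathbf x$ are equal when $\mathbf x=(1,\dots,1,0)^{\mathsf T}$. The first seed may then be the wrong index $K+1$. As LAMP never discards an index, it fails to return $S$.

## V. Discussion and Future Work

The recovery guarantee of LAMP follows from the single inequality (8), with the original thresholds, without normalising the columns, and with the best possible isometry constant. Adjacency plays no part in Case 2. The proof therefore applies equally to groups grown one index at a time on an image grid or on any other graph.

Like the guarantee in [1], the theorem concerns one noiseless measurement vector. The multiple measurement version of LAMP in [1] inserts whole blocks, which may contain zero entries, so the inclusion $T\subseteq S$ need not persist. A guarantee for that version would have to allow for such entries, and is left for future work.

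## References

[1] S. Dutta and A. De, "LAMP: A locally adapting matching pursuit framework for group sparse signatures in ultra-wide band radar imaging," arXiv:1411.4020, 2014.

[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[3] D. Needell and R. Vershynin, "Uniform uncertainty principle and signal recovery via regularized orthogonal matching pursuit," *Found. Comput. Math.*, vol. 9, no. 3, pp. 317–334, 2009.

[4] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4395–4401, 2010; arXiv:0909.0083.

[5] Q. Mo and Y. Shen, "A remark on the restricted isometry property in orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3654–3656, 2012.

[6] J. Wang and B. Shim, "On the recovery limit of sparse signals using orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 60, no. 9, pp. 4973–4976, 2012.

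[7] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," arXiv:1401.0578, 2014.

[8] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[9] J. Wen, Z. Zhou, J. Wang, X. Tang and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," arXiv:1512.07248, 2015.

[10] J. Wen, J. Wang and Q. Zhang, "Nearly optimal bounds for orthogonal least squares," arXiv:1611.07628, 2016.

[11] E. R. Elenberg, R. Khanna, A. G. Dimakis and S. Negahban, "Restricted strong convexity implies weak submodularity," arXiv:1612.00804, 2016.
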